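# Bounded Simplex-Structured Matrix Factorization with an Overestimated Rank: A Quadratic Identifiability Threshold for Sparse Random Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded simplex-structured matrix factorization (BSSMF) writes a matrix as $WH$, where the entries of $W$ lie in given intervals and $H$ is column stochastic. Its identifiability theory assumes that the number $r$ of basis vectors is known. In this paper, we study factorizations with $R\ge r$ basis vectors. We assume that $W$ is tall, with i.i.d. entries that attain both bounds with positive probability, and that $H$ has sufficiently many columns, with random supports of size $s$ and weights that are not too concentrated. We prove that, for $R=o(r^2/s)$, every feasible pair with vanishing relative error merely splits the true components: merging suitable groups of its components returns $W$ and $H$ with vanishing average error. No sparsity constraint or regularization is imposed on this pair. The order $r^2/s$ is optimal for $s\ge2$. In contrast, nonnegative matrix factorization can mix the true components already at size $3r/2$. The guarantee extends to least-squares solutions computed from sufficiently many noisy entries. We also give deterministic conditions under which every exact BSSMF of size at most $2r-3$ contains all the true basis vectors in its convex hull, and show that this bound is tight.

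## I. Introduction

Constrained low-rank models, such as nonnegative matrix factorization (NMF) [1], are used because their factors can be interpreted. Such an interpretation is justified when the model is identifiable, that is, when the data determine the factors; see [2] and the references therein.

Vu Thanh, Gillis and Lecron [3] introduced BSSMF for data that live in intervals, such as ratings and pixel intensities. After an affine change of each row, all the intervals can be taken to be $[0,1]$ [3, Lemma 2]. We use this normalization throughout.

**Definition 1 (BSSMF).** A pair $(W,H)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ is *feasible of size $r$* if $W\in[0,1]^{m\times r}$, $H\ge0$ and $H^\top e=e$, where $e$ is the all-one vector. It is an *exact BSSMF* of $X$ if, in addition, $X=WH$.

Two advantages of BSSMF are put forward in [3]. The first is a theorem: the factorization of size $r=\operatorname{rank}(X)$ is essentially unique when $H$ and $[W^\top,\,(J-W)^\top]$ are sufficiently scattered, where $J$ is the all-one matrix. The second is experimental: BSSMF suffers little from an overestimation of $r$, although it has no regularization term.

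In practice, $r$ is unknown, and one would like to have both properties at once. *Does an oversized BSSMF still reveal the true factors, and how oversized can it be?* Uniqueness in the usual sense is impossible, since a component can be replaced by several copies that share its weight. The best one can hope for is that such splitting is essentially the only ambiguity.

**Outline and contribution of the paper.** Section II discusses earlier work and explains why NMF does not have this property. The results are as follows.

- Section III contains the main result. It concerns a random model in which $W$ has a positive fraction of entries at each bound and $H$ has at most $s$ nonzeros per column. With sufficiently many rows and columns, splitting is asymptotically the only ambiguity when $R=o(r^2/s)$ (Theorem 1). This covers every sparsity level $s=o(r)$, and $R$ may far exceed $m$. For equal weights, $s\ge2$ and $R\gg r^2/s$, an accurate factorization can miss every true basis vector (Theorem 2).
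- Section IV derives the same guarantee for the least-squares problem solved in [3], when sufficiently many noisy entries are observed at random (Theorem 3).
- Section V gives an exact result for $R\le2r-3$. It assumes that the bounds separate pairs of affinely independent basis vectors, and that every pair is mixed in two proportions (Theorem 4).

These results describe the solutions of BSSMF. We do not claim that a particular algorithm finds them.

**Notation.** We write $[r]=\{1,\dots,r\}$, $w_l=W(:,l)$, $h_j=H(:,j)$, and $e_l$ for the $l$th unit vector. For matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries, while $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The entrywise product is $\circ$. An entry of $W$ is *saturated* if it equals $0$ or $1$. We let $I_l^b=\{i: W(i,l)=b\}$ for $b\in\{0,1\}$, and $I_l=I_l^0\cup I_l^1$.

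## II. Motivation and related work

**Identifiability.** The standard uniqueness results for NMF [4], minimum-volume factorizations [5], binary factorizations [6] and BSSMF [3] compare factorizations of the correct size. The competing basis vectors then lie in the span of the data, so that two solutions differ by an invertible matrix. This reduction is lost with a single extra column. The competing vectors can leave the span of the data, and they can be linearly dependent.

**Overestimation of the rank.** For NMF, superfluous components are usually removed with a prior or a penalty; see, e.g., [7]. Overfitted admixture models are analyzed in [8], where the fitted weights are assumed to follow a Dirichlet distribution.

The closest work in spirit is that of Sulam, You and Zhu [9] on oversized dictionaries. They bound the distance from the true atoms to the learned ones using the error of one-sparse approximations and a coherence term. In our setting, the fitted weights are arbitrary points of the simplex, and only the reconstruction error is used. To the best of our knowledge, no such guarantee was known for BSSMF with an overestimated rank.

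**Parts versus objects.** It is observed in [3] that BSSMF learns whole objects, whereas NMF learns parts. This difference matters when the rank is too large, because two objects can share a part.

**Example 1 (Oversized NMF mixes the components).** Let $v=\min(w_1,w_2)$, entrywise. Then
$$
\begin{aligned}
w_1H(1,:)+w_2H(2,:)={}&(w_1-v)H(1,:)+(w_2-v)H(2,:)\\
&+v\,\big(H(1,:)+H(2,:)\big).
\end{aligned}
$$
For even $r$, pairing all the columns in this way gives an exact NMF of size $3r/2$. One third of its components are shared by two true components. For the random $W$ considered below, the shared terms carry a constant fraction of the sum of the entries of $X$. At size $m$, NMF even admits the solution $X=IX$.

## III. Identifiability up to splitting

Let us first quantify how far a factorization is from splitting the true one.

**Definition 2 (Splitting error).** Let $(W,H)$ and $(W',H')$ be feasible, of sizes $r$ and $R$. Let $\omega_k=\frac1n\sum_jH'(k,j)$ be the average weight of $w'_k$. Given a labeling $\pi:[R]\to[r]$, define $G\in\mathbb R^{r\times R}$ and $U\in\mathbb R^{m\times r}$ by
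$$
G(:,k)=e_{\pi(k)},\qquad U(:,l)=\sum_{k:\,\pi(k)=l}\omega_k\,(w'_k-w_l),
$$
and let
$$
\delta_H=\frac1n\|H-GH'\|_1,\qquad \delta_W=\frac1m\|U\|_1 .
$$
The *splitting error* of $(W',H')$ is the minimum of $\delta_H+\delta_W$ over $\pi$.

In words, we merge the components that have the same label, by adding their rows in $H'$ and taking the weighted average of their columns in $W'$. Then $\delta_H$ and $\delta_W$ are the average errors of the merged factors. If $R=r$ and $H$ has no zero row, a zero splitting error means equality up to permutation.

At a saturated entry, all deviations have the same sign. Hence
$$
\sum_l\sum_{i\in I_l}|U(i,l)|=\sum_k\omega_k\sum_{i\in I_{\pi(k)}}|W'(i,k)-W(i,\pi(k))|. \tag{1}
$$
In particular, for binary $W$, a small $\delta_W$ means that almost all the weight is on columns of $W'$ that are individually close to a true column.

### A. Model and main result

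Fix $\kappa\ge1$ and a probability distribution $\nu$ on $[0,1]$ such that
$$p_0=\nu(\{0\})>0,\qquad p_1=\nu(\{1\})>0.$$
The entries of $W$ are i.i.d. with distribution $\nu$. This includes binary matrices, and the partially saturated matrices of the synthetic experiment in [3]. Independently of $W$, let $S_1,\dots,S_n$ be independent uniformly random subsets of $[r]$ of size $s$.

We call $H$ *admissible* if it is column stochastic, each $h_j$ is supported in $S_j$, and
$$\|H\|_F^2\le\kappa\,n/s.$$
Equal weights $1/s$ are admissible. When $s\le\kappa$, all weights are admissible. No distribution is assumed for the weights.

The parameters $m,n,s,R$ are functions of $r$. All limits are for $r\to\infty$, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Assume that $R\ge r$ and*
$$
\frac{Rs}{r^2}\to0,\qquad \frac mr\to\infty,\qquad \frac{n}{Rs^2\log r}\to\infty. \tag{2}
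$$
*Let $\varepsilon=\varepsilon(r)\to0$, and fix $\eta>0$. Then, w.h.p., the following holds for all admissible $H$. Every feasible pair $(W',H')$ of size $R$ that satisfies*
$$
\|W'H'-WH\|_F^2\le\varepsilon\,\frac{mn}{s} \tag{3}
$$
*has splitting error at most $\eta$.*

The scale $mn/s$ in (3) is that of the centered data. Indeed, if $\mu$ is the mean of $\nu$, the constant matrix $\mu J$ already has squared error $O(mn/s)$. For bounded $s$, the condition on $n$ only requires $n\gg R\log r$, whereas $R\ge n$ would allow the solution $(WH,I)$.

The proof has two ingredients. The saturated entries provide coordinates in which every point of the cube has entries at most one and bounded Euclidean norm. Then we show that any $o(r^2/s)$ vectors of bounded norm act, on most of a random support, as if each had a single nonzero entry.

### B. Coordinates given by the saturated entries

Besides the inequalities of Hoeffding and Bernstein, we use the following standard facts [10], [11].

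- **(F1)** An $m\times r$ matrix, $m\ge r$, with independent, centered and uniformly bounded entries has spectral norm $O(\sqrt m)$, in expectation and w.h.p.
- **(F2)** The expected supremum of a centered sum of independent processes is at most twice that of the uncentered sum with independent random signs $\xi_i$ (symmetrization). Moreover, $\mathbb E\sup_t\sum_i\xi_i\varphi_i(t_i)\le\mathbb E\sup_t\sum_i\xi_it_i$ for $1$-Lipschitz functions $\varphi_i$ (contraction). Both hold with absolute values around the sums, the second with an extra factor $2$ and provided that $\varphi_i(0)=0$.
- **(F3)** A convex $1$-Lipschitz function of independent variables with values in $[0,1]$ has variance at most one.

Define $\Psi=[\psi_1,\dots,\psi_r]\in\mathbb R^{m\times r}$ by
$$
\psi_l^\top v=\frac1{|I_l^1|}\sum_{i\in I_l^1}v_i-\frac1{|I_l^0|}\sum_{i\in I_l^0}v_i .
$$
Let $p=p_0+p_1$, $\gamma=p_0p_1/2$ and $\overline W=W-\mu J$.

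**Lemma 1.** *Let $m/r\to\infty$. There is a constant $K\ge3$, depending only on $\nu$, such that w.h.p.:*

*(a) $|I_l^1\cap I_{l'}^0|\ge\gamma m$ for all $l\ne l'$;*

*(b) $\|\overline W\|_2\le K\sqrt m$, $\ \|\Psi\|_2\le K/\sqrt m$ and $\|\Psi^\top W-I\|_2=o(1)$;*

*(c) every $U\in\mathbb R^{m\times r}$ satisfies*
$$p\|U\|_1\le\sum_l\sum_{i\in I_l}|U(i,l)|+K\sqrt m\,\|U\|_*.$$

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound. It implies that $\Psi$ is well defined.

For (b), let
$$\Psi_0(i,l)=\frac1m\left(\frac{\mathbf 1\{W(i,l)=1\}}{p_1}-\frac{\mathbf 1\{W(i,l)=0\}}{p_0}\right).$$
By (F1), $\|\overline W\|_2=O(\sqrt m)$ and $\|\Psi_0\|_2=O(1/\sqrt m)$. Moreover, $\mathbb E\,\Psi_0^\top\overline W=I$. For fixed unit vectors $x,y$, the quantity $x^\top\Psi_0^\top\overline Wy$ is an average of $m$ independent terms, each a product of two subgaussian variables with bounded parameters. Bernstein's inequality and two $1/4$-nets of the sphere give, for $0<t\le1$,
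$$\mathbb P\big(\|\Psi_0^\top\overline W-I\|_2>t\big)\le2\cdot81^r\exp(-cmt^2),$$
where $c>0$ depends only on $\nu$. Hence $\|\Psi_0^\top\overline W-I\|_2=o(1)$ w.h.p.

On the event (a),
$$\|\Psi-\Psi_0\|_F^2=O(m^{-3})\sum_{l,b}\big(|I_l^b|-p_bm\big)^2.$$
The sum has expectation $O(rm)$, so that $\|\Psi-\Psi_0\|_2=o(1/\sqrt m)$ w.h.p. Finally, $\Psi^\top e=0$ gives $\Psi^\top W=\Psi^\top\overline W$, and (b) follows.

For (c), we use a standard argument from nuclear-norm generalization bounds [12]. Let $Z$ be the indicator matrix of the saturated entries, and
$$\Lambda=\sup_{\|U\|_*\le1}\ \sum_{i,l}\big(p-Z(i,l)\big)|U(i,l)|.$$
Let $\Xi$ be a matrix of independent random signs. By (F2) and (F1), $\mathbb E\Lambda\le2\,\mathbb E\|\Xi\circ Z\|_2=O(\sqrt m)$. Since $\|U\|_F\le\|U\|_*$, the function $Z\mapsto\Lambda$ is convex and $1$-Lipschitz. By (F3), $\Lambda=O(\sqrt m)$ w.h.p. ∎

For every $v\in[0,1]^m$, the definition of $\psi_l$ gives
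$$
|\psi_l^\top v|\le1,\qquad 1-\psi_l^\top v\ \ge\ \frac1m\sum_{i\in I_l}|v_i-W(i,l)|. \tag{4}
$$
Add the second inequality for two indices $l\ne l'$. Each row in $I_l^1\cap I_{l'}^0$ contributes $1/m$, so that Lemma 1(a) yields
$$
\psi_l^\top v+\psi_{l'}^\top v\le2-\gamma. \tag{5}
$$

### C. Bounded vectors on a random support

The next lemma is the source of the threshold $r^2/s$. Given sets $T_j\subseteq[r]$, we denote by $P_j$ the coordinate projection onto $T_j$.

**Lemma 2.** *Assume $R\ge r$ and (2). Fix $K\ge1$ and $\tau\in(0,1/4)$. W.h.p. over the supports, the following holds for all $N\le2R$ and all $A\in\mathbb R^{r\times N}$, $C\in\mathbb R^{N\times n}$ and $Y\in\mathbb R^{r\times n}$ such that, for all $k$ and $j$,*
$$
\|A(:,k)\|_2\le K,\quad\|C(:,j)\|_1\le1,\quad\|Y(:,j)\|_1\le2,\quad\|AC-Y\|_F^2\le\tau^2\frac ns.
$$
*There are sets $T_j\subseteq S_j$ and a matrix $L$, obtained from $A$ by setting to zero some entries of absolute value less than one, such that:*

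*(a) $\sum_j|S_j\setminus T_j|\le4\tau ns$;*

*(b) for each $j$, every column of $P_jL$ has at most one nonzero entry;*

*(c) $\sum_j\big\|P_j\big(Y(:,j)-LC(:,j)\big)\big\|_1\le5\tau n$.*

*Proof.* Padding with zeros, we may assume $N=2R$. Let
$$q=s/r,\qquad\sigma=\tau^2/10,\qquad d=\lfloor\tau s/8\rfloor.$$
We have $q\to0$, since $R\ge r$, and $\max(d,1)\ge\tau s/16$.

Let $\mathcal Q$ be the set of $r\times N$ matrices with entries in $\frac\tau s\mathbb Z$ and columns of norm at most $K$. An integer vector of squared norm at most $t$ is a sum of $\lfloor t\rfloor$ vectors from $\{0,\pm e_1,\dots,\pm e_r\}$. Hence
$$
|\mathcal Q|\le(2r+1)^{NK^2s^2/\tau^2}=\exp(o(n)). \tag{6}
$$
In Steps 1 and 2, we fix $Q\in\mathcal Q$ and draw a uniformly random set $S$ of size $s$. Let $B$ be obtained from $Q$ by setting to zero the entries of absolute value larger than $\sigma$.

*Step 1: crowded indices.* For $l\in S$ and $k\in[N]$, let
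$$
\zeta_{lk}=\sum_{\substack{l'\in S\setminus\{l\}\\ |Q(l',k)|\le|Q(l,k)|}}Q(l',k)^2 .
$$
Call $l\in S$ *crowded* if $\zeta_{lk}>\sigma^2$ for some $k$. Given $l\in S$, the events $l'\in S$ have probability at most $q$ and are negatively correlated. So $\zeta_{lk}$ has conditional mean at most $qK^2$, and conditional variance at most $qK^2Q(l,k)^2$. For large $r$, we have $qK^2\le\sigma^2/2$, and Chebyshev's inequality gives
$$\mathbb P(\zeta_{lk}>\sigma^2\mid l\in S)\le4qK^2Q(l,k)^2/\sigma^4.$$
Multiply by $\mathbb P(l\in S)=q$ and sum over $l$ and $k$. The expected number of crowded indices is at most
$$
\frac{4q^2K^4N}{\sigma^4}=\frac{8K^4}{\sigma^4}\cdot\frac{Rs}{r^2}\cdot s=o(s).
$$
Let $S^\circ$ be the set of indices of $S$ that are not crowded. In a column of $Q$, consider an entry of largest absolute value on $S^\circ$. The squares of the other entries on $S^\circ$ sum to at most $\sigma^2$. Therefore, for every $k$,
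$$
\big|\{l\in S^\circ:|Q(l,k)|>\sigma\}\big|\le1,\qquad\|B(S^\circ,k)\|_2^2\le2\sigma^2. \tag{7}
$$

*Step 2: exceptional supports.* Let $\mathcal U$ be the set of averages of $d$ vectors taken, with repetition, from $\{0,\pm B(:,1),\dots,\pm B(:,N)\}$. If $d=0$, let $\mathcal U=\{0\}$. If $d\ge1$, then $2N/d\le64R/(\tau s)=o(q^{-2})$. So, for large $r$,
$$
|\mathcal U|\le\binom{2N+d}{d}\le\left(3+\frac{6N}d\right)^d\le q^{-2d}\le q^{-\tau s/4}.
$$
The last bound on $|\mathcal U|$ also holds for $d=0$.

For $u\in\mathcal U$, let $D(u)=\{l:|u_l|>2\tau/s\}$. Call $S$ *exceptional* if some $u\in\mathcal U$ satisfies
$$|D(u)|\le\sqrt q\,r\quad\text{and}\quad|D(u)\cap S|\ge\tau s.$$
A fixed set of size at most $\sqrt q\,r$ contains at least $\tau s$ elements of $S$ with probability at most $2^sq^{\tau s/2}$. Hence $S$ is exceptional with probability at most $(2q^{\tau/4})^s=o(1)$.

*Step 3: uniformity in $Q$.* Let $f_Q(S)=1$ if $S$ is exceptional, and $f_Q(S)=|S\setminus S^\circ|/s$ otherwise. By Steps 1 and 2, $\mathbb Ef_Q(S)\le\tau/2$ for all $Q\in\mathcal Q$ when $r$ is large. By Hoeffding's inequality and (6), with probability at least $1-\exp(o(n)-n\tau^2/2)$,
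$$
\sum_jf_Q(S_j)\le\tau n\quad\text{for all }Q\in\mathcal Q. \tag{8}
$$
From now on, the supports are fixed and satisfy (8).

*Step 4: construction of $L$ and $T_j$.* Given $A,C,Y$, round the entries of $A$ towards zero to multiples of $\tau/s$. This gives a matrix $Q\in\mathcal Q$, and hence $B$. Let $L(l,k)=A(l,k)$ if $|Q(l,k)|>\sigma$, and $L(l,k)=0$ otherwise. The entries set to zero have absolute value at most $\sigma+\tau<1$. Moreover,
$$
\|L(:,k)\|_1\le K^2/\sigma,\qquad|(A-L-B)(l,k)|\le\tau/s. \tag{9}
$$

Fix $j$, and write $c=C(:,j)$ and $y=Y(:,j)$. Set $T_j=\emptyset$ if $S_j$ is exceptional or if $\|Ac-y\|_2^2>1/s$. The latter happens for at most $\tau^2n$ indices $j$.

For the remaining $j$, we approximate $Bc$ by Maurey's empirical method [13]. Consider the random vector equal to $\operatorname{sign}(c_k)B(:,k)$ with probability $|c_k|$, and to zero otherwise. Its mean is $Bc$. Let $u\in\mathcal U$ be the average of $d$ independent copies, with $u=0$ if $d=0$. Using (7),
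$$
\mathbb E\|u-Bc\|_2^2\le\frac{K^2}{\max(d,1)},\qquad\mathbb E\sum_{l\in S_j^\circ}(u-Bc)_l^2\le\frac{2\sigma^2}{\max(d,1)}.
$$
By Markov's inequality, some $u\in\mathcal U$ satisfies both bounds up to a factor three:
$$
\|u-Bc\|_2^2\le\frac{48K^2}{\tau s},\qquad\sum_{l\in S_j^\circ}(u-Bc)_l^2\le\frac{96\sigma^2}{\tau s}\le\frac{\tau^3}s. \tag{10}
$$
Write
$$
u=\big[(u-Bc)+(Ac-y)\big]+\big[y-Lc\big]-(A-L-B)c .
$$
The first bracket has squared Euclidean norm $O(1/s)$, and the second has $\ell_1$ norm $O(1)$, with constants depending only on $K$ and $\tau$. The entries of the last term are at most $\tau/s$ in absolute value. At each index of $D(u)$, one of the brackets thus exceeds $\tau/(2s)$ in absolute value. It follows that $|D(u)|=O(s)$, which is less than $\sqrt q\,r=s/\sqrt q$ for large $r$. As $S_j$ is not exceptional, $|D(u)\cap S_j|<\tau s$.

Define
$$T_j=\{l\in S_j^\circ\setminus D(u):\ |(u-Bc)_l|\le\tau/s\}.$$
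By (10), $|S_j^\circ\setminus T_j|\le2\tau s$. Together with (8), this gives $\sum_j|S_j\setminus T_j|\le(\tau+\tau^2+2\tau)ns$, which proves (a). Part (b) follows from (7).

For $l\in T_j$, we have $|(Bc)_l|\le3\tau/s$, and hence $|(Ac-Lc)_l|\le4\tau/s$ by (9). By the Cauchy–Schwarz inequality, the sum in (c) is at most $4\tau n+\sqrt{ns}\,\|AC-Y\|_F\le5\tau n$. ∎

### D. Proof of Theorem 1

Fix $\tau\in(0,1/4)$, and assume that the conclusions of Lemmas 1 and 2 hold, with the constant $K$ of Lemma 1. In this proof, the constants in $O(\cdot)$ depend only on $\nu$ and $\kappa$.

Let $H$ be admissible, and let $(W',H')$ satisfy (3). For any sets $T_j$ as in Lemma 2(a), the Cauchy–Schwarz inequality gives
$$
\sum_j\|(I-P_j)h_j\|_1\le\sqrt{4\tau ns}\,\|H\|_F\le2\sqrt{\kappa\tau}\,n. \tag{11}
$$

*Step 1: recovery of $H$.* Let $A=\Psi^\top W'$, and choose
$$\pi(k)\in\operatorname*{argmax}_l A(l,k).$$
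The columns of $A$ have norm at most $K$, and its entries lie in $[-1,1]$. Moreover,
$$AH'-H=\Psi^\top(W'H'-WH)+(\Psi^\top W-I)H$$
has Frobenius norm $o(\sqrt{n/s})$, by (3) and Lemma 1(b). For large $r$, Lemma 2 therefore applies with $C=H'$ and $Y=H$.

Let $z_{kj}=P_jL(:,k)$ and $\alpha_{kj}=e^\top z_{kj}$. The vector $z_{kj}$ has at most one nonzero entry, which is an entry of $A(:,k)$. In particular, $\alpha_{kj}\le1$. Let $\delta=5\tau+2\sqrt{\kappa\tau}$. Lemma 2(c) and (11) give
$$
\sum_j\Big\|h_j-\sum_kH'(k,j)z_{kj}\Big\|_1\le\delta n. \tag{12}
$$
Since $H$ and $H'$ are column stochastic, summing the entries of the vectors in (12) yields
$$
\sum_{j,k}H'(k,j)(1-\alpha_{kj})\le\delta n. \tag{13}
$$
We claim that
$$
\|z_{kj}-e_{\pi(k)}\|_1\le\frac4\gamma(1-\alpha_{kj}). \tag{14}
$$
If $z_{kj}$ is a multiple of $e_{\pi(k)}$, possibly zero, the left-hand side equals $1-\alpha_{kj}$. Otherwise, $\alpha_{kj}=A(l,k)$ for some $l\ne\pi(k)$. Then (5) and the choice of $\pi$ give $\alpha_{kj}\le1-\gamma/2$, while the left-hand side is at most $2$. This proves (14).

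Combining (12), (13) and (14),
$$
\delta_H\le(1+4/\gamma)\,\delta=O(\sqrt\tau). \tag{15}
$$

*Step 2: recovery of the saturated entries.* For all $k$ and $j$,
$$\frac1m\sum_{i\in I_{\pi(k)}}|W'(i,k)-W(i,\pi(k))|\le1-\alpha_{kj}.$$
This is clear if $z_{kj}=0$. Otherwise, it follows from (4) and $\alpha_{kj}\le A(\pi(k),k)$. By (1) and (13),
$$
\frac1m\sum_l\sum_{i\in I_l}|U(i,l)|\le\delta. \tag{16}
$$

*Step 3: recovery of the other entries.* In view of Lemma 1(c), it remains to bound $\|U\|_*$. By duality, there is $\Phi=[\phi_1,\dots,\phi_r]$ such that
$$\|\Phi\|_2\le1/\sqrt m,\qquad\langle\Phi,U\rangle=\|U\|_*/\sqrt m.$$
Let $\beta'_k=\phi_{\pi(k)}^\top w'_k$ and $\beta_l=\phi_l^\top w_l$, which lie in $[-1,1]$. Define
$$\Sigma=\sum_{j,k}H'(k,j)\beta'_k-\sum_{j,l}H(l,j)\beta_l .$$
Replacing $H$ by $GH'$ in the second sum turns $\Sigma$ into $n\langle\Phi,U\rangle$. Hence
$$
\big|n\langle\Phi,U\rangle-\Sigma\big|\le\delta_Hn. \tag{17}
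$$

We apply Lemma 2 a second time, to
$$
\tilde A=\big[\Phi^\top W'+2G,\ \ \Phi^\top W+2I\big],\qquad\tilde C=\frac12\begin{pmatrix}H'\\-H\end{pmatrix},\qquad\tilde Y=GH'-H.
$$
The lemma holds for all matrices simultaneously, so these may depend on the data. The matrix $\tilde A$ has $R+r\le2R$ columns, each of norm at most $3$. Also, $\tilde A\tilde C-\tilde Y=\frac12\Phi^\top(W'H'-WH)$ has squared Frobenius norm at most $\varepsilon n/s$. Let $\tilde L,\tilde T_j,\tilde P_j$ be given by the lemma, and let
$$\tilde\Sigma=2\sum_je^\top\tilde P_j\tilde L\,\tilde C(:,j).$$
By Lemma 2(c), $|\tilde\Sigma|\le2(5\tau+\delta_H)n$.

Mark one entry in each column of $\tilde A$. In column $k$ of the first block, mark the entry in row $\pi(k)$, equal to $2+\beta'_k$. In column $l$ of the second block, mark the entry in row $l$, equal to $2+\beta_l$. The marked entries are at least one, so they are kept in $\tilde L$.

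If the marked row of a column belongs to $\tilde T_j$, then by Lemma 2(b) the sum of that column of $\tilde P_j\tilde L$ equals the marked entry. Otherwise, the two differ by at most $6$. Replacing every column sum in $\tilde\Sigma$ by the marked entry gives exactly $\Sigma$, because the constants $2$ cancel. Therefore, by (11),
$$
|\Sigma-\tilde\Sigma|\le6\sum_j\|(I-\tilde P_j)(Gh'_j+h_j)\|_1\le6\big(4\sqrt{\kappa\tau}+\delta_H\big)n .
$$
With (15) and (17), this shows that $\|U\|_*/\sqrt m=O(\sqrt\tau)$. Lemma 1(c) and (16) now give
$$\delta_W\le\frac1p\left(\delta+K\frac{\|U\|_*}{\sqrt m}\right)=O(\sqrt\tau).$$
Choosing $\tau$ small enough in terms of $\eta$, $\nu$ and $\kappa$ completes the proof. ∎

### E. Tightness

Above the threshold, the true basis vectors can all be far from the convex hull of the fitted ones.

**Theorem 2.** *In the model of Section III-A, let $s\ge2$ and let all the weights equal $1/s$. Assume that $m/r\to\infty$ and $Rs/r^2\to\infty$. Then, w.h.p., there is a feasible pair $(W',H')$ of size $R$ such that*
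$$\|W'H'-WH\|_F^2\le\frac{K^2r^2}{Rs}\cdot\frac{mn}s=o\Big(\frac{mn}s\Big),$$
*while $\|v-w_l\|_1\ge\gamma m/2$ for all $v\in\operatorname{conv}(W')$ and all $l$. In particular, its splitting error is at least $\gamma/2$. The factorization is exact if $R\ge r^2/2$.*

*Proof.* Partition $[r]$ into $t=\lceil r^2/(2R)\rceil$ blocks whose sizes differ by at most one. Either $t=1$ or $t\le r^2/R=o(s)$, so each block has at least two elements for large $r$. Let the columns of $W'$ be the midpoints $(w_l+w_{l'})/2$, for $l\ne l'$ in a common block. There are at most $r^2/(2t)\le R$ of them, and we repeat one with zero weight to reach size $R$. Write $W'=WE$, where the columns of $E$ are the vectors $(e_l+e_{l'})/2$.

Suppose that a block contains $c$ elements of $S_j$. If $c\ge2$, put weight $2/(s(c-1))$ on each midpoint of two of them. This reproduces $h_j$ on the block. If $c=1$, put weight $1/s$ on any midpoint involving that element. This gives a squared error $1/(2s^2)$ in the coefficients.

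The resulting $H'$ is column stochastic. If $t=1$, then $EH'=H$. In general, $\|EH'-H\|_F^2\le nt/(2s^2)$. Since $W'H'-WH=\overline W(EH'-H)$, the error bound follows from Lemma 1(b).

Every $v\in\operatorname{conv}(W')$ equals $Wu$ for a probability vector $u$ with entries at most $1/2$. By Lemma 1(a),
$$\|v-w_l\|_1\ge\sum_{l'\ne l}u_{l'}\sum_{i\in I_l^1}\big(1-W(i,l')\big)\ge\gamma m/2.$$
The merged columns belong to $\operatorname{conv}(W')$, and the $\omega_k$ sum to one. Hence $\delta_W\ge\gamma/2$ for every labeling. ∎

The assumption on saturated entries cannot simply be dropped from Theorem 1, even if the entries come arbitrarily close to both bounds.

**Example 2 (No saturated entries).** Let $\nu$ be uniform on $[0,1]$, and let the weights be equal. Partition $[r]$ into blocks of size $d+1$, where $d\to\infty$ arbitrarily slowly. Assume (2) with $R=rd/2$. For each pair $\{l,l'\}$ in a block, take
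$$W'(i,\{l,l'\})=\mathbf 1\{W(i,l)+W(i,l')>1\},\qquad H'(\{l,l'\},:)=\frac{H(l,:)+H(l',:)}d .$$
This pair is feasible. Given $W(i,l)$, the average of the $d$ entries $W'(i,\{l,l'\})$ has mean $W(i,l)$ and variance at most $1/(4d)$. Different blocks are independent, and a support contains on average at most $s^2d/r$ ordered pairs from a common block. Hence
$$\mathbb E\|W'H'-WH\|_F^2\le\Big(\frac1d+\frac sr\Big)\frac{mn}{4s},$$
so that (3) holds w.h.p. for some $\varepsilon\to0$.

However, for any labeling, each pair has an element that differs from its label. By Chernoff's bound, w.h.p. each index occurs in $(1+o(1))ns/r$ supports, and any two indices occur together in $o(ns/r)$ supports. A fraction $1/2-o(1)$ of the weight of $GH'$ thus falls outside the supports, and $\delta_H\ge1/2-o(1)$.

## IV. Robustness to noise and missing data

Let us now consider the problem that is solved in [3]:
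$$
\min_{(W',H')\text{ feasible of size }R}F(W'H'),\qquad F(\Theta)=\|M\circ(X-\Theta)\|_F^2 . \tag{18}
$$
Let $W$ and an admissible $H$ be as in Section III-A. Given them, assume that the entries of $X$ are independent, lie in $[0,1]$, and satisfy $\mathbb EX=WH$. For example, $X$ may contain rescaled discrete ratings or binary responses, so the noise need not be small. The entries of the mask $M$ are i.i.d. Bernoulli variables with parameter $\rho$, independent of everything else.

**Theorem 3.** *Assume $R\ge r$, (2), and*
$$
\frac{\rho m}{s^2\log R}\to\infty,\qquad\frac{\rho n}{s^2R}\to\infty. \tag{19}
$$
*Fix $\eta>0$. W.h.p., every feasible pair of size $R$ with $F(W'H')\le F(WH)$ has splitting error at most $\eta$. In particular, this holds for every optimal solution of (18).*

*Proof.* Condition on $(W,H)$. Let $\mathcal T$ be the set of products of feasible pairs of size $R$, which contains $WH$. For $\Theta\in\mathcal T$,
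$$\mathbb EF(\Theta)-\mathbb EF(WH)=\rho\|\Theta-WH\|_F^2 .$$
Let $\Lambda=\sup_{\Theta\in\mathcal T}|F(\Theta)-\mathbb EF(\Theta)|$. Since $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$, (F2) gives
$$\mathbb E\Lambda\le8\,\mathbb E\sup_{\Theta\in\mathcal T}\big|\langle\Xi\circ M,\,X-\Theta\rangle\big|,$$
where $\Xi$ has independent random signs.

The expression in the supremum is convex in $W'$ and in $H'$ separately. It is therefore maximized with $W'$ binary and with unit vectors as the columns of $H'$. There are $2^{mR}R^n$ such pairs. Given $M$ and $X$, each gives a subgaussian variable with variance parameter at most $\|M\|_1$. The standard bound on the maximum of finitely many such variables [11] and Jensen's inequality yield
$$\mathbb E\Lambda=O\Big(\sqrt{\rho mn\,(mR+n\log R)}\Big)=o(\rho mn/s),$$
where the last equality is (19).

If $F(W'H')\le F(WH)$, then $\rho\|W'H'-WH\|_F^2\le2\Lambda$. By Markov's inequality, w.h.p. all such pairs satisfy (3) for a deterministic $\varepsilon\to0$. Theorem 1 concludes the proof. ∎

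## V. Exact identifiability

We conclude with a deterministic result, which also applies to small $r$. It does not require any basis vector to appear in the data.

**Theorem 4.** *Let $r\ge3$, and let $(W,H)$ be feasible of size $r$, where the columns of $W$ are affinely independent. Assume that:*

*(i) for any two disjoint nonempty subsets of $[r]$ of size at most two, some row of $W$ equals $0$ on one of them and $1$ on the other;*

*(ii) every two-element subset of $[r]$ is the support of two distinct columns of $H$.*

*Then every exact BSSMF $(W',H')$ of $WH$ of size $R\le2r-3$ satisfies*
$$\operatorname{conv}(W)\subseteq\operatorname{conv}(W').$$
*In particular, every binary column of $W$ is a column of $W'$. If some unit vector is not a column of $H$, the inclusion fails for some exact BSSMF of size $2r-2$.*

*Proof.* Say that $v\in[0,1]^m$ is *compatible* with a nonempty set $S\subseteq[r]$ if $v_i=b$ whenever $b\in\{0,1\}$ and $W(i,l)=b$ for all $l\in S$. Let $V$ be the set of columns of $W'$. We use three observations.

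1. Suppose that a point of $\operatorname{conv}\{w_l:l\in S\}$ is a convex combination of points of the cube. Then all the points with positive weight are compatible with $S$. By (ii), each pair $\{l,t\}$ is thus compatible with at least two points of $V$. If there are exactly two, they lie on the line through $w_l$ and $w_t$.
2. By (i), no point is compatible with two disjoint sets of size at most two. The pairs compatible with a point therefore form a triangle, or all contain some index $l$. In the latter case, we call the point *private* to $l$.
3. If $l,t,t'$ are distinct, the only point of the line through $w_l$ and $w_t$ that is compatible with $\{l,t'\}$ is $w_l$. This follows from (i), applied to $\{l,t'\}$ and $\{t\}$.

Call $l$ *lost* if $w_l\notin\operatorname{conv}(V)$. We show by induction on $r$ that no index is lost.

For $r=3$, the data span the plane through $w_1,w_2,w_3$. Hence $V$ consists of three points of this plane. By (i), a point of the plane that is compatible with a pair lies on the corresponding line. Each of the three lines thus contains two points of $V$, which forces $V=\{w_1,w_2,w_3\}$. Now let $r\ge4$.

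*At most one index is lost.* Suppose first that some $l$ has two private points. They are not used by the data points supported on pairs avoiding $l$. Remove them, and apply the induction hypothesis to these data points. This shows that no index other than $l$ is lost.

Suppose instead that each index has at most one private point. If $l$ is lost, then each pair $\{l,t\}$ is compatible with at least three points of $V$. Otherwise, by observations 1–3, there would be two such points, each equal to $w_t$ or compatible with no other pair. Both would be private to $t$, a contradiction.

Assume that two indices $l,l'$ are lost, and consider the $2(r-2)$ pairs that contain exactly one of them. Let $c\le2$ be the number of points private to $l$ or to $l'$. Each of these points is compatible with at most $r-2$ of the pairs. By observation 2, any other point is compatible with at most two of them. Hence
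$$6(r-2)\le c(r-2)+2(2r-3-c)\le6r-14,$$
a contradiction.

*No index is lost.* Suppose that $l$ is the only lost index, and let $T=\{t:w_t\in V\}$. For $t\in T$, let $V_t=\{w_t\}$. For $t\notin T\cup\{l\}$, let $V_t$ be the set of points of $V$ compatible with $\{t\}$. In this case $w_t\in\operatorname{conv}(V)\setminus V$, so that $|V_t|\ge2$. The sets $V_t$ are disjoint by observation 2. Let $V_*$ be the rest of $V$.

For $t\in T$, take a data point $x$ with support $\{l,t\}$. It uses no point of $V_{t'}$ for $t'\ne t$. Therefore $x=\lambda w_t+(1-\lambda)z_t$, with $\lambda<1$ and $z_t\in\operatorname{conv}(V_*)$. The point $z_t$ lies on the line through $w_l$ and $w_t$, and $z_t\ne w_l$ because $l$ is lost. The points $z_t$, $t\in T$, are thus affinely independent, so that $|V_*|\ge|T|$. We obtain
$$|V|\ge|T|+2(r-1-|T|)+|T|=2r-2,$$
a contradiction. This proves the inclusion. A binary column is an extreme point of the cube, and hence belongs to $V$.

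Finally, suppose that $e_1$ is not a column of $H$, and let $\lambda=\max_jH(1,j)<1$. Consider the $2r-2$ points $w_t$ and $\lambda w_1+(1-\lambda)w_t$, for $2\le t\le r$. Their convex hull is $\{Wh:h\ge0,\ e^\top h=1,\ h_1\le\lambda\}$. It contains the data, but not $w_1$. ∎

## VI. Conclusion

In this paper, we showed that BSSMF can remain identifiable when its rank is heavily overestimated. For random saturated basis vectors and sufficiently many random $s$-sparse mixtures, all accurate solutions of size $o(r^2/s)$ are approximate splittings of the true factorization. This order is optimal for $s\ge2$. We extended the guarantee to noisy and incomplete data, and obtained an exact threshold of $2r-2$ under pairwise conditions.

Further work includes:

- computing the labeling $\pi$ from $(W',H')$ alone when $W$ is only partially saturated, since our proof defines it using $W$;
- obtaining sharp nonasymptotic bounds on the splitting error; and
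- determining whether an overestimated rank provably helps the algorithm of [3] to reach an accurate solution.
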